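\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rad}{rad}
\renewcommand{\P}{\mathbb P}
\newcommand{\Rset}{\mathbb R}
\newcommand{\R}{\mathfrak R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decoupling and Generalization for Stable Hypothesis Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $\beta$-stable data-dependent hypothesis set obeys the classical Rademacher complexity bound, as though it had been fixed in advance, up to an additive term of order $\Lambda+\beta\log(e/\delta)$. Here $\Lambda=\int_0^1\min\{1,\beta\cE(t)/t\}\,dt$, and $\cE$ bounds the metric entropy of each individual set. The Rademacher complexity is the ordinary empirical one of the set actually selected. For samples of size $m$, the new term can also replace the term $\beta\sqrt{m\log(1/\delta)}$ in the main theorem of Foster et al.\ (2019). We prove that $\Lambda$ is optimal up to an absolute constant for every entropy profile with $\Lambda\ge70\beta\log^2(2/\beta)$. The optimal bound for uniformly stable algorithms, obtained in 2026, is the case $\Lambda=0$.
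\end{abstract}

\section{Introduction}

A learner often uses its training sample $S$ twice: first to build a hypothesis set $H_S$, for example by learning a representation, and then to pick a predictor from that set. Foster, Greenberg, Kale, Luo, Mohri and Sridharan \cite{Foster} studied the case where the first step is $\beta$-stable and the second is arbitrary. Their main theorem bounds the largest generalization gap over $H_S$, with probability $1-\delta$ over a sample of size $m$, by each of
\begin{align}
&\min\{2\R^\diamond_m(\cG),\bar\chi\}+(1+2\beta m)\sqrt{\tfrac1{2m}\log\tfrac1\delta},\label{eq:F1}\\
&\sqrt e\,\chi+4\sqrt{(\tfrac1m+2\beta)\log\tfrac6\delta},\label{eq:F2}\\
&48(3\beta+\Delta_{\max})\log(m)\log\tfrac{5m^3}{\delta}+\sqrt{\tfrac4m\log\tfrac4\delta}.\label{eq:F3}
\end{align}
The quantities $\bar\chi$, $\chi$ and $\Delta_{\max}$ are small only if the hypotheses in $H_S$ nearly agree. For sets of constant diameter, one is left with the Rademacher part of \eqref{eq:F1}, which has two drawbacks. It is informative only for $\beta=o(1/\sqrt m)$. Moreover, $\R^\diamond_m(\cG)$ involves the sets built from $2^m$ mixtures of two samples, so it need not be small when $H_S$ is simple.

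For a single stable algorithm, the first drawback has been removed: the optimal stability term is now known to be $\beta\log(e/\delta)$ \cite{NN1,NN2}. This paper finds the corresponding term for hypothesis sets, and removes the second drawback as well.

\subsection{Contributions}

{\bf 1. A decoupling inequality.} We define a \emph{stability integral} $\Lambda$ (Section~\ref{sec:def}). After symmetrization, the dependence of the hypothesis set on the sample can be broken at a cost of order $\Lambda+\beta\log(e/\delta)$ (Section~\ref{sec:dec}).

{\bf 2. Learning bounds for the selected set.} We prove in Section~\ref{sec:main} that, with probability $1-\delta$, every $h\in H_S$ satisfies
\[
R(h)\le\h R_S(h)+2\h\R_S(G_S)+\sqrt{\tfrac8m\log\tfrac1\delta}+C\big(\Lambda+\beta\log\tfrac e\delta\big),
\]
where $\h\R_S(G_S)$ is the usual empirical Rademacher complexity of the loss class of $H_S$. The same holds with the complexity term of \eqref{eq:F1}. For sets of dimension $d$, $\Lambda$ is at most $\beta d$ up to logarithmic factors.

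{\bf 3. Matching lower bounds.} For every entropy profile above a mild threshold, we construct a stable family that overfits by a constant multiple of $\Lambda$. For sets of $e^d$ elements, the price of data dependence is then $\beta d\log(e/(\beta d))$. This exceeds the price $\beta d$ paid by a list of $e^d$ stable algorithms.

{\bf 4. Applications.} Section~\ref{sec:app} derives guarantees for finite candidate sets and for learned feature mappings.

\subsection{Related work}

The uniform stability bound of Bousquet and Elisseeff \cite{BE} was sharpened by Feldman and Vondr\'ak \cite{FV18,FV19} and by Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}. Nguyen-Cung and Nguyen \cite{NN1} removed the last factor $\log m$. In \cite{NN2} they treat Hilbert-valued statistics and give matching lower bounds; see also Dewasurendra \cite{Dew}. We borrow the central idea of \cite{NN1}, which is to read an exponential moment as the expected number of fixed points of a random map of the cube. That number is bounded by a constant in \cite{NN1}. For hypothesis sets it can be large, and we count fixed points scale by scale.

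The closest result for sets is due to Tuci et al.\ \cite{Tuci}. They bound the \emph{expected} largest gap by $2\beta J$ plus twice the Rademacher complexity of $H_S$ on $J$ fresh points, for any $J$ dividing $m$. For sets of $e^d$ elements, this gives a stability term $(\beta d)^{1/3}$. Ours is nearly linear in $\beta d$ and holds with high probability. On the other hand, they need stability only on average over a random seed, and no uniform entropy bound. Other work treats sample-dependent priors \cite{Awasthi}, uses complexities built from mixtures of two samples \cite{Sachs}, or replaces stability by an information term \cite{Dupuis}.

Our proofs also use Marton's sequential coupling and her device of conditioning on a bad event \cite{Marton}. As in \cite{SZ}, relative entropy is measured conditionally on a double sample.

\section{Definitions and Properties}\label{sec:def}

Samples $S=(z_1,\dots,z_m)$ are drawn i.i.d.\ from a distribution $\cD$ on $\cZ$. Losses $L(h,z)$ lie in $[0,1]$, and $R(h)$ and $\h R_S(h)$ are the expected and empirical losses. Each sample determines a nonempty set $H_S$, with loss class $G_S=\{L(h,\cdot)\colon h\in H_S\}$. We write $\cG=(G_S)_S$ and
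\[
\Psi(S)=\sup_{h\in H_S}R(h)-\h R_S(h),\qquad
\h\R_S(G)=\frac1m\E_\sigma\sup_{g\in G}\sum_{i=1}^m\sigma_ig(z_i),
\]
where $\sigma$ is uniform on $\{\pm1\}^m$. Suprema are assumed measurable. The letter $C$ denotes absolute constants that may change from line to line.

\begin{definition}[Hypothesis set stability \cite{Foster}]
The family $\cG$ is \emph{$\beta$-stable} if, whenever $S$ and $S'$ differ in one point, each $g\in G_S$ has some $g'\in G_{S'}$ with $\|g-g'\|_\infty\le\beta$.
\end{definition}

We recall the remaining quantities in \eqref{eq:F1}--\eqref{eq:F3}. Let $S_{T,\sigma}$ take its $i$th point from $S$ if $\sigma_i=1$ and from $T$ otherwise. Let $S^{z\leftrightarrow z'}$ be $S$ with $z$ replaced by $z'$. Put
\begin{gather*}
\R^\diamond_m(\cG)=\frac1m\E_{S,T,\sigma}\ \sup_{g\in G_{S_{T,\sigma}}}\sum_{i=1}^m\sigma_ig(z_i^T),\qquad
\Delta(S)=\E_{z\sim S}\ \sup_{g,g'\in G_S}[g'(z)-g(z)],\\
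\chi(S)=\E_{z\sim S,\,z'\sim\cD}\ \sup_{g\in G_S,\,g'\in G_{S^{z\leftrightarrow z'}}}[g'(z)-g(z)].
\end{gather*}
Then $\bar\chi=\E\chi(S)$ and $\chi=\sup_S\chi(S)$. The max-diameter $\Delta_{\max}$ is the supremum of $g'(z)-g(z)$ over all $S$, $z\in S$ and $g,g'\in G_S$.

\begin{definition}[Entropy profile, stability integral]
A nonincreasing function $\cE\colon(0,1]\to[0,\infty)$ is an \emph{entropy profile} of $\cG$ if, for all $S,T\in\cZ^m$ and all $t$, the restriction of $G_S$ to the $2m$ points of $(S,T)$ can be covered by at most $e^{\cE(t)}$ closed $\ell_\infty$-balls of radius $t$. We set $\cE(t)=0$ for $t>1$. The associated \emph{stability integral} is
\[
\Lambda=\int_0^1\min\Big\{1,\frac{\beta\,\cE(t)}{t}\Big\}\,dt .
\]
\end{definition}

Every family has a profile. A profile constrains one set $G_S$ at a time, and the union of these sets may be far richer. Splitting the integral where $\beta\cE(t)$ is about $t$ gives the following values, in which $\beta d\le1$.
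\begin{center}
\begin{tabular}{lll}
Sets & Profile $\cE(t)$ & Stability integral\\\hline
singletons & $0$ & $\Lambda=0$\\
at most $e^d$ elements & $d$ & $\Lambda=\beta d\log(e/(\beta d))$\\
dimension $d$ & $d\log(3/t)$ & $\Lambda\le2\beta d\log^2(3/(\beta d))$\\
nonparametric & $t^{-\alpha}$ & $\Lambda\le(1+1/\alpha)\beta^{1/(1+\alpha)}$
\end{tabular}
\end{center}
We will use two elementary facts, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
{\rm(a)} If $\beta>0$ and $q\ge1+\Lambda/\beta$, then $\cE(\beta q)\le q$ and $\sum_{k\ge0}\cE(2^k\beta q)\le2q$.

{\rm(b)} If $\cG$ is $\beta$-stable, then $2\h\R_S(G_S)\le\Delta(S)\le\chi(S)+\beta$ for every $S$.
\end{lemma}

\section{General decoupling inequality for stable families of sets}\label{sec:dec}

Once a double sample is fixed, a training sample is described by a sign vector. We therefore consider nonempty compact sets $F_x\subseteq[0,1]^{2m}$ indexed by $x\in\{\pm1\}^m$. Such a family is \emph{$\beta$-stable} if each point of $F_x$ is within $\ell_\infty$-distance $\beta d_H(x,x')$ of $F_{x'}$, where $d_H$ is the Hamming distance. It has \emph{profile} $\cE$ if each $F_x$ is covered by at most $e^{\cE(t)}$ $\ell_\infty$-balls of radius $t$, for every $t$.

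Let $\mu$ be the uniform distribution on the cube, and let $\KL(X)$ be the relative entropy of the law of $X$ with respect to $\mu$. Call a linear map $M\colon\Rset^{2m}\to\Rset^m$ \emph{admissible} if its $\ell_\infty\to\ell_\infty$ and $\ell_2\to\ell_2$ norms are at most $2$. Write
\[
\Phi(F,M,x)=\frac1m\max_{v\in F}\ip{x}{Mv}.
\]

\begin{theorem}\label{th:dec}
Let $(F_x)$ be $\beta$-stable with profile $\cE$. Let $X,Y,\sigma$ be independent points of the cube, with $Y$ and $\sigma$ uniform and $\KL(X)\le p$. For any admissible maps $M$ and $(M_x)_{x\in\{\pm1\}^m}$,
\begin{align}
\big|\E\Phi(F_X,M,X)-\E\Phi(F_Y,M,X)\big|&\le C\big(\Lambda+\beta(p+1)\big),\label{eq:dec1}\\
\big|\E\Phi(F_X,M_X,\sigma)-\E\Phi(F_Y,M_X,\sigma)\big|&\le C\big(\Lambda+\beta(p+1)\big).\label{eq:dec2}
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:dec}, has two parts. Let $q=\Lambda/\beta+p+1$. A count of fixed points shows that any selection $a(X)$ from a stable family, however unstable the selection, satisfies $\E\ip X{a(X)}\le C\beta mq+C\E\|a(X)\|_2^2/(\beta m)$. A transport argument shows that $F_X$ and $F_Y$ are within Euclidean Hausdorff distance $C\beta m\sqrt q$ in mean square, whereas stability alone gives order $\beta m^{3/2}$. We then apply the first inequality to the difference between a maximizer in $F_X$ and its nearest point in $F_Y$.

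\section{Learning bounds for stable data-dependent hypothesis sets}\label{sec:main}

The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let $\cG$ be $\beta$-stable with entropy profile $\cE$, and let $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$ over $S\sim\cD^m$, simultaneously for all $h\in H_S$:
\begin{align}
R(h)&\le\h R_S(h)+2\h\R_S(G_S)+\sqrt{\tfrac8m\log\tfrac1\delta}+C\big(\Lambda+\beta\log\tfrac e\delta\big),\label{eq:A}\\
R(h)&\le\h R_S(h)+\min\{2\R^\diamond_m(\cG),\bar\chi\}+\sqrt{\tfrac8m\log\tfrac1\delta}+C\big(\Lambda+\beta\log\tfrac e\delta\big),\label{eq:B}\\
R(h)&\le\h R_S(h)+\Delta(S)+\sqrt{\tfrac8m\log\tfrac1\delta}+C\beta\log\tfrac e\delta.\label{eq:C}
\end{align}
Furthermore, $\big|\R^\diamond_m(\cG)-\E\h\R_S(G_S)\big|\le C(\Lambda+\beta)$.
\end{theorem}

For a fixed set, $\beta=\Lambda=0$ and \eqref{eq:A} is the classical Rademacher bound, with its leading constant $2$. For singletons, $\Lambda=\h\R_S(G_S)=0$ and it is the bound of \cite{NN1}, up to constants.

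Bound \eqref{eq:B} replaces the term $\beta\sqrt{2m\log(1/\delta)}$ of \eqref{eq:F1} by one with no explicit dependence on $m$. For very rich sets and very small $\beta$, the older term can be the smaller one, and one may use either. Bound \eqref{eq:C} improves \eqref{eq:F2} and \eqref{eq:F3}, up to constants, since $\Delta(S)\le\min\{\chi+\beta,\Delta_{\max}\}$. It is a short consequence of the singleton case, so it could also be derived from \cite{NN1}. The substance of the theorem lies in \eqref{eq:A} and \eqref{eq:B}.

One might hope that $\Lambda$ could be dropped or reduced. The next result, proved in Appendix~\ref{app:lower}, rules this out.

\begin{theorem}\label{th:lower}
Let $0<\beta\le1/4$, and let $\cE\colon(0,1]\to[0,\infty)$ be any nonincreasing function whose stability integral satisfies $\Lambda\ge70\beta\log^2(2/\beta)$.

{\rm(a)} For every $m$, there are a distribution and a $\beta$-stable family with profile $\cE$ and $|G_S|\le e^{\cE(\beta)}$ such that, with probability at least $3/4$,
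\begin{equation}\label{eq:lower}
\Psi(S)\ge\frac{\Lambda}{512}-\frac1{\sqrt m}.
\end{equation}

{\rm(b)} For every $\delta\in(0,1/4]$ and all sufficiently large $m$, there is such a family for which \eqref{eq:lower} holds with probability at least $\delta$, while $2\R^\diamond_m(\cG)\le2\delta$ and $\bar\chi\le2\delta$.
\end{theorem}

Take $\delta=\beta$ in (b) and let $m$ grow. Then $\h\R_S(G_S)\to0$ uniformly in $S$. All error terms of \eqref{eq:A} and \eqref{eq:B} other than $\Lambda$ become $O(\beta\log(1/\beta))$, which is $O(\Lambda/\log(1/\beta))$. Thus $\Lambda$ has the right order in both bounds, profile by profile. The two terms involving $\delta$ are already needed for singletons \cite{NN2}.

The correction matters even for $\beta=1/m$. If $\cE(t)=t^{-\alpha}$ with $1<\alpha<2$, Dudley's bound gives $\h\R_S(G_S)=O(m^{-1/2})$ for every $S$. Yet by (a), the gap can have the larger order $m^{-1/(1+\alpha)}$.

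\section{Applications}\label{sec:app}

\subsection{Finite candidate sets}

Suppose the first stage returns a $\beta$-stable set of at most $e^d$ candidates, with $\beta d\le1$. By \eqref{eq:A} and Massart's lemma, with probability at least $1-\delta$,
\[
\Psi(S)\le C\bigg(\sqrt{\frac{d+\log(1/\delta)}m}+\beta d\log\frac e{\beta d}+\beta\log\frac e\delta\bigg).
\]
For fixed $d$ and $\delta$ and $\beta=m^{-1/2}$, this is $O(m^{-1/2}\log m)$. In that regime \eqref{eq:F1} does not tend to zero, and the bound in expectation of \cite{Tuci} gives $O(m^{-1/6})$.

If the candidates are the outputs of $e^d$ individually $\beta$-stable algorithms, a union bound over \cite{NN1} gives the same inequality without the factor $\log(e/(\beta d))$. By Theorem~\ref{th:lower}, that factor is needed in general, for instance when $d=\beta^{-1/2}$. Stable sets are therefore strictly more general than lists of stable algorithms.

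\subsection{Learned feature mappings}

Let $\phi_S$ map inputs to the Euclidean unit ball of $\Rset^d$. Assume that changing one point of $S$ moves every $\phi_S(x)$ by at most $\beta$. Let $H_S=\{x\mapsto\ip w{\phi_S(x)}\colon\|w\|_2\le1\}$, and let the loss be $1$-Lipschitz in the prediction. This family is $\beta$-stable, and covering the unit ball gives the profile $d\log(3/t)$.

Inside $\h\R_S(G_S)$ the set does not depend on the signs, so the usual contraction inequality applies. Hence, if $\beta d\le1$, with probability at least $1-\delta$,
\[
\Psi(S)\le\frac2m\Big(\sum_{i=1}^m\|\phi_S(x_i)\|_2^2\Big)^{1/2}+\sqrt{\frac8m\log\frac1\delta}+C\beta\Big(d\log^2\frac3{\beta d}+\log\frac e\delta\Big).
\]
The first term is computed from the learned features. For fixed $d$, the bound tends to zero whenever $\beta=o(1)$, whereas the corresponding bound in \cite{Foster} needs $\beta=o(1/\sqrt m)$.

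\section{Conclusion}

A stable hypothesis set may be treated as fixed at a cost of order $\Lambda+\beta\log(e/\delta)$, and this cost is optimal for all profiles with $\Lambda\ge70\beta\log^2(2/\beta)$. We have not determined the exact cost for nonzero profiles below that threshold. It also remains open whether the entropy of the selected set alone, in place of a bound valid for all samples, would suffice.

\appendix

\section{Standard inequalities}

From now on, $|v|$ denotes the Euclidean norm of a vector. We use the chain rule and convexity of relative entropy, Pinsker's inequality, and the following facts. The first three can be found in \cite{BLM}.
\begin{itemize}
\item \emph{Entropy inequality.} $\E_\nu f\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^f$.
\item \emph{McDiarmid's inequality.} If flipping a coordinate changes $f\colon\{\pm1\}^m\to\Rset$ by at most $c$, then under $\mu$ we have $\log\E e^{\lambda(f-\E f)}\le\lambda^2mc^2/8$ and $\P(|f-\E f|\ge t)\le2e^{-2t^2/(mc^2)}$. With the entropy inequality, this gives
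\begin{equation}\label{eq:mcd}
\E f(X)\le\E_\mu f+c\sqrt{m\KL(X)/2}.
\end{equation}
\item \emph{Massart's lemma.} For $N$ vectors $v$ of norm at most $r$, $\E_\sigma\max_v\ip\sigma v\le r\sqrt{2\log N}$.
\item \emph{Daniels' theorem} \cite{Daniels}. If $u_1,\dots,u_m$ are independent and uniform on $[0,1]$, then with probability at least $1/2$, $\#\{i\colon u_i\le u\}\le2mu$ for all $u>0$.
\end{itemize}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
(a) The function $f(t)=\min\{1,\beta\cE(t)/t\}$ is nonincreasing, so $tf(t)\le\Lambda$. For $\Lambda<t\le1$ this forces $f(t)<1$, and so
\[
\beta\cE(t)=tf(t)\le\min\Big\{\Lambda,\ 2\int_{t/2}^tf\Big\}.
\]
Apply this to those $t=2^k\beta q$ that are at most $1$. The intervals $(t/2,t]$ are disjoint and $\Lambda\le\beta q$, so both claims follow.

(b) Taking the supremum separately at each point gives
\[
\h\R_S(G_S)\le\frac1m\sum_i\E_{\sigma_i}\sup_{g\in G_S}\sigma_ig(z_i)=\frac{\Delta(S)}2.
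\]
By stability, the supremum of $g'(z)$ over $G_S$ exceeds the supremum over $G_{S^{z\leftrightarrow z'}}$ by at most $\beta$. This gives the second inequality.
\end{proof}

\section{Proof of Theorem~\ref{th:dec}}\label{app:dec}

If $\beta=0$, the sets $F_x$ coincide and there is nothing to prove. We assume $\beta>0$.

\subsection{Arbitrary selections from a stable family}

\begin{lemma}\label{lem:fix}
Let $b>0$ and $q\ge1$. Let $(A_x)$ be a $b$-stable family of subsets of $\Rset^m$. Suppose that, for every $k\ge0$, each $A_x$ is covered by $N_k$ $\ell_\infty$-balls of radius $2^kbq$, where $\sum_k\log N_k\le4q$. Then, for any choice of points $a(x)\in A_x$ and any $X$ with $\KL(X)\le q$,
\[
\E\ip X{a(X)}\le224\,bmq+\frac{\E|a(X)|^2}{64\,bm}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(32bm)$. Let $\xi_1,\dots,\xi_m$ be independent, with the symmetric distribution function $\varphi(t)=1/(1+e^{-2t})$. Put $s_i(x)=x_i(\lambda a_i(x)+\xi_i)$. Following \cite{NN1}, call $x$ a \emph{fixed point} if $s_i(x)>0$ for all $i$. Call a fixed point \emph{regular} if
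\[
\#\{i\colon s_i(x)\le s\}\le4ms\qquad\text{for all }s>0 .
\]

\emph{Expected number of regular fixed points.} Since $\varphi(t)=e^t/(2\cosh t)\ge\frac12e^{t-t^2/2}$,
\[
\P(x\text{ is fixed})=\prod_i\varphi(\lambda x_ia_i(x))\ge2^{-m}\exp\big(\lambda\ip x{a(x)}-\tfrac12\lambda^2|a(x)|^2\big).
\]
Condition on $x$ being fixed. The $s_i(x)$ remain independent. With $t=\lambda x_ia_i(x)$, the conditional distribution function of $s_i(x)$ is $1-\varphi(t-s)/\varphi(t)$. This is at most $2s$, because $(\log\varphi)'\le2$. Evaluating these distribution functions at $s_i(x)$ gives independent uniform variables $u_i$ such that $s_i(x)\le s$ implies $u_i\le2s$. By Daniels' theorem, $x$ is regular with conditional probability at least $1/2$. Summing over $x$,
\begin{equation}\label{eq:count}
\E_{x\sim\mu}\exp\big(\lambda\ip x{a(x)}-\tfrac12\lambda^2|a(x)|^2\big)\le2\,\E\#\{\text{regular fixed points}\}.
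\end{equation}

\emph{A deterministic bound on that number.} Fix $\xi$. Let $n(t)$ be the largest size of a set $B$ of regular fixed points such that $a(B)$ has $\ell_\infty$-diameter at most $t$. Consider such a set, and fix $x\in B$. If $x'\in B$ and $x_i'\ne x_i$, then
\[
s_i(x)<s_i(x)+s_i(x')=\lambda x_i\big(a_i(x)-a_i(x')\big)\le\lambda t.
\]
Thus all members of $B$ agree with $x$ outside $\{i\colon s_i(x)\le\lambda t\}$. By regularity, this set has at most $4m\lambda t=t/(8b)$ elements. In particular, $n(4bq)\le2^{q/2}$.

By stability, it also follows that every point of $a(B)$ is within $t/8$ of the single set $A_x$. Take $t=2^{k+3}bq$ and cover $A_x$ by $N_k$ balls of radius $t/8$. Then $a(B)$ is covered by $N_k$ balls of radius $t/4$, so
\[
n(2^{k+3}bq)\le N_k\,n(2^{k+2}bq).
\]
Iterating, there are at most $2^{q/2}e^{4q}$ regular fixed points. Hence the left side of \eqref{eq:count} is at most $e^{6q}$. The entropy inequality gives $\lambda\E\ip X{a(X)}-\frac12\lambda^2\E|a(X)|^2\le7q$, which is the claim.
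\end{proof}

\subsection{A path to an independent sign vector}

The next lemma cuts Marton's coupling \cite{Marton} into short steps, each of which carries little information. The path plays the role of the rotation in the Maurey--Pisier proof of Gaussian concentration \cite{Pisier}. We write $I$ for mutual information.

\begin{lemma}\label{lem:path}
Let $1\le\kappa\le m/2$ and $J=\lceil\sqrt{m/\kappa}\,\rceil$. Let $X\in\{\pm1\}^m$ and $\Omega$ be random variables with $\E\KL(\mathrm{law}(X|\Omega)\|\mu)\le\kappa$. Using additional randomness, one can construct $X^0=X,X^1,\dots,X^J$ such that $X^J$ is uniform and independent of $\Omega$ and, for $1\le j\le J$,
\[
\E d_H(X^{j-1},X^j)^2\le4\kappa^2,\qquad I(\Omega;X^{j-1},X^j)\le13\kappa .
\]
\end{lemma}

\begin{proof}
Let $\alpha_i=\E[X_i\mid\Omega,X_1,\dots,X_{i-1}]$. The chain rule and Pinsker's inequality give $\sum_i\E\alpha_i^2\le2\kappa$.

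Use fresh randomness for each coordinate $i$, as follows. If $X_i\alpha_i>0$, mark $i$ with probability $|\alpha_i|/(1+|\alpha_i|)$. Give each marked coordinate a uniform time in $\{1,\dots,J\}$. Obtain $X^j$ from $X$ by flipping the marked coordinates with time at most $j$.

Let $\mathcal F_i$ be generated by $\Omega$, by $X_1,\dots,X_i$, and by the fresh randomness of the first $i$ coordinates. Given $\mathcal F_{i-1}$, the sign $X_i$ has mean $\alpha_i$, and $i$ is marked with probability $|\alpha_i|/2$. So $X^J_i$ is conditionally uniform. It follows that $X^J$ is uniform and independent of $\Omega$.

Given $\mathcal F_{i-1}$, coordinate $i$ flips at step $j$ with probability $|\alpha_i|/(2J)$. The sum $B$ of these probabilities satisfies $\E B^2\le2\kappa m/(4J^2)\le\kappa^2$. By orthogonality of martingale differences, $\E(d_H(X^{j-1},X^j)-B)^2\le\E B\le\kappa^2$. The first inequality follows.

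For the second, put $t=\kappa/m\le1/2$. Let $Q$ be the distribution on $\{\pm1\}^2$ with mass $(1-t)/2$ at each diagonal point and $t/2$ at each other point. Given $\mathcal F_{i-1}$, the law of $(X_i^{j-1},X_i^j)$ has both diagonal masses within $|\alpha_i|/2$ of $1/2$. Its other two masses are $|\alpha_i|/(2J)$ and $0$. Its relative entropy with respect to $Q$ is at most its chi-square divergence, and hence at most
\[
2(|\alpha_i|+t)^2+\frac{\alpha_i^2}{2J^2t}+t\le5\alpha_i^2+3t,
\]
where we used $J^2t\ge1$. The variable $\Omega$ and the first $i-1$ pairs are $\mathcal F_{i-1}$-measurable. The chain rule and convexity therefore give
\[
I(\Omega;X^{j-1},X^j)\le\E\KL\big(\mathrm{law}(X^{j-1},X^j|\Omega)\,\|\,Q^{\otimes m}\big)\le10\kappa+3\kappa.\qedhere
\]
\end{proof}

\subsection{Concentration in Hausdorff distance}

Fix $q\ge1$ with $\cE(\beta q)\le q$. For each $x$, choose a set $\mathcal N_x\subseteq F_x$ of at most $e^q$ points such that every point of $F_x$ is within $\ell_\infty$-distance $2\beta q$ of $\mathcal N_x$. Let $\haus$ denote the Hausdorff distance for the Euclidean norm.

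\begin{lemma}\label{lem:haus}
If $\KL(X)\le q$, and $Y$ is uniform and independent of $X$, then $\E\haus(F_X,F_Y)^2\le C\beta^2m^2q$.
\end{lemma}

\begin{proof}
Put $n=2m$, $\rho=\beta\sqrt{nmq}$ and $\kappa=16q$. Stability gives $\haus(F_x,F_y)\le\beta m\sqrt n$, which suffices if $\kappa>m/2$. Assume $\kappa\le m/2$.

Let $f(v,y)$ be the Euclidean distance from $v$ to $F_y$, and let $\bar f(v)=\E f(v,Y)$. Let $V=V(X)$ maximize $\bar f$ over $\mathcal N_X$, and let $W$ be a point of $\mathcal N_Y$ nearest to $V$. Put $r^2=\E|V-W|^2$, so that $\E\bar f(V)^2\le r^2$. In Steps 1--3 we show that $r\le C\rho$. We may assume $r>0$.

\emph{Step 1: a noisy observation of $V$.} Let $Z$ be independent of $(X,Y)$, with the standard Gaussian law $\gamma$ on $\Rset^n$. Put
\[
s=\sqrt\kappa/r,\qquad O=s(V-W)+Z,\qquad\Omega=(Y,W,O).
\]
Given $Y$, the variable $W$ takes at most $e^q$ values, so $I(X;Y,W)\le q$. The relative entropy of the law of $(Y,W,O,X)$ with respect to $\mathrm{law}(Y,W)\otimes\gamma\otimes\mu$ is thus
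\[
\KL(X)+I(X;Y,W)+\tfrac12s^2r^2\le2q+\kappa/2\le\kappa .
\]
By the chain rule, $\KL(\mathrm{law}(O)\|\gamma)\le\kappa$, and Lemma~\ref{lem:path} applies to $(X,\Omega)$. Let $X^0,\dots,X^J$ be the resulting path. Define
\[
\psi(v)=s\ip O{v-W}-\tfrac12s^2|v-W|^2 .
\]
This random function is determined by $\Omega$.

\emph{Step 2: moving $V$ along the path.} Set $V_0=V$, and let $V_j$ be a point of $\mathcal N_{X^j}$ nearest to $V_{j-1}$. By stability, $|V_j-V_{j-1}|\le\beta\sqrt n\,(d_H(X^{j-1},X^j)+2q)$. Since $J\le2\sqrt{m/\kappa}$,
\begin{equation}\label{eq:length}
\sum_{j=1}^J\big(\E|V_j-V_{j-1}|^2\big)^{1/2}\le3J\beta\kappa\sqrt n\le24\rho .
\end{equation}
Let $\Gamma_j$ be the maximum of $|\ip O{v-v'}|/|v-v'|$ over distinct $v\in\mathcal N_{X^{j-1}}$ and $v'\in\mathcal N_{X^j}$, or $0$ if there is no such pair. If $O$ were standard Gaussian and independent of $(X^{j-1},X^j)$, we would have $\E e^{\Gamma_j^2/4}\le\sqrt2\,e^{2q}$. The relative entropy of the true law of $(O,X^{j-1},X^j)$ with respect to that product law is
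\[
\KL(\mathrm{law}(O)\|\gamma)+I(O;X^{j-1},X^j)\le14\kappa .
\]
The entropy inequality gives $\E\Gamma_j^2\le4(14\kappa+2q+1)\le64\kappa$. By Cauchy--Schwarz and \eqref{eq:length},
\[
\E\ip O{V-V_J}\le\sum_j\E\big[\Gamma_j|V_j-V_{j-1}|\big]\le192\sqrt\kappa\,\rho .
\]
Now $\psi(V)-\psi(V_J)=s\ip O{V-V_J}+s^2\ip{V-W}{V_J-V}+\frac12s^2|V_J-V|^2$. Using \eqref{eq:length} again for the last two terms,
\begin{equation}\label{eq:up}
\E\psi(V)-\E\psi(V_J)\le\kappa\big(216\,\rho/r+288\,\rho^2/r^2\big).
\end{equation}

\emph{Step 3: the endpoint lies in an independent set.} Let $Y'$ be uniform and independent of all the variables above. Then $(\Omega,X^J)$ and $(\Omega,Y')$ have the same law. As $\psi$ depends only on $\Omega$,
\[
\E\psi(V_J)\le\E\max_{v\in\mathcal N_{X^J}}\psi(v)=\E\max_{v\in\mathcal N_{Y'}}\psi(v).
\]
Substituting the definition of $O$ gives
\[
\psi(v)-\psi(V)=\zeta(v)-\tfrac14s^2|v-V|^2,\qquad\text{where }\ \zeta(v)=s\ip Z{v-V}-\tfrac14s^2|v-V|^2 .
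\]
The vector $Z$ is independent of $(V,Y')$, and $\E_Ze^{\zeta(v)/2}=1$ for every $v$. Hence $\E\max_{v\in\mathcal N_{Y'}}\zeta(v)\le2q$. Moreover, $\E\min_{v\in\mathcal N_{Y'}}|v-V|^2=r^2$, because $(V,Y')$ has the law of $(V,Y)$. Therefore
\[
\E\psi(V)-\E\psi(V_J)\ge\kappa/4-2q=\kappa/8 .
\]
Comparing with \eqref{eq:up} yields $r\le C\rho$.

\emph{Step 4: the two sides of the Hausdorff distance.} Flipping a coordinate of $y$ changes $f(v,y)$ by at most $\beta\sqrt n$. Integrating McDiarmid's tail bound gives, for every $v$,
\[
\E_{y\sim\mu}\exp\Big(\frac{(f(v,y)-\bar f(v))^2}{\beta^2nm}\Big)\le3 .
\]
Let $X'$ be independent of $X$, with $\KL(X')\le q$. The entropy inequality, applied conditionally on $X$, gives
\[
\E\max_{v\in\mathcal N_X}(f(v,X')-\bar f(v))^2\le\beta^2nm\,(2q+\log3)\le4\rho^2 .
\]
We also have
\[
\max_{v\in F_X}f(v,X')\le2\beta q\sqrt n+\bar f(V)+\max_{v\in\mathcal N_X}|f(v,X')-\bar f(v)|,
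\]
and $\beta q\sqrt n\le\rho$. Thus $\E\max_{v\in F_X}f(v,X')^2\le C\rho^2$. This holds for any two independent sign vectors of relative entropy at most $q$. Applying it to $(X,Y)$ and to $(Y,X)$ proves the lemma.
\end{proof}

\subsection{Proof of inequalities \eqref{eq:dec1} and \eqref{eq:dec2}}

\begin{proof}
Let $q=\Lambda/\beta+p+1$. We must bound both differences by $C\beta q$. By Lemma~\ref{lem:basic}(a), Lemma~\ref{lem:haus} applies with this $q$.

For \eqref{eq:dec1}, fix $y$ and let $A_x=\{M(v-w)\colon v\in F_x,\ w\in F_y\}$. This family is $b$-stable with $b=4\beta$. Each $A_x$ is covered by at most $e^{2\cE(t)}$ balls of radius $4t$. By Lemma~\ref{lem:basic}(a), the hypotheses of Lemma~\ref{lem:fix} hold. Let $v(x)$ maximize $\ip x{Mv}$ over $F_x$, let $w(x)$ be a point of $F_y$ nearest to it, and put $a(x)=M(v(x)-w(x))$. Then
\[
\Phi(F_x,M,x)-\Phi(F_y,M,x)\le\tfrac1m\ip x{a(x)},\qquad|a(x)|\le2\haus(F_x,F_y).
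\]
Apply Lemma~\ref{lem:fix}, average over $y$, and use Lemma~\ref{lem:haus}:
\[
\E\Phi(F_X,M,X)-\E\Phi(F_Y,M,X)\le896\beta q+\frac{\E\haus(F_X,F_Y)^2}{64\beta m^2}\le C\beta q .
\]
For the opposite inequality, use the family $(-A_x)$, take the maximizer in $F_y$, and subtract its nearest point in $F_x$.

For \eqref{eq:dec2}, fix $x$ and $y$. For $v\in\mathcal N_x$, let $w(v)$ be a nearest point of $F_y$. Then
\[
\Phi(F_x,M_x,\sigma)\le4\beta q+\frac1m\max_{v\in\mathcal N_x}\ip\sigma{M_x(v-w(v))}+\Phi(F_y,M_x,\sigma).
\]
By Massart's lemma, the middle term has $\sigma$-expectation at most $2\sqrt{2q}\,\haus(F_x,F_y)/m$. The same argument applies with the two sets exchanged. Averaging over $(X,Y)$ and using Lemma~\ref{lem:haus} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $U=(u_{i,+},u_{i,-})_{i\le m}$ consist of $2m$ independent draws from $\cD$, and write $U_x=(u_{i,x_i})_{i\le m}$. Let $F_x\subseteq[0,1]^{2m}$ be the closure of the restriction of $G_{U_x}$ to $U$. For each $U$, the family $(F_x)$ is $\beta$-stable with profile $\cE$. Define admissible maps by $(Mv)_i=v_{i,-}-v_{i,+}$ and $(P_xv)_i=v_{i,x_i}$. Put
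\[
\gap(x,F)=\Phi(F,M,x)=\frac1m\max_{v\in F}\sum_i(v_{i,-x_i}-v_{i,x_i}),\qquad
\rad(x,F)=\E_\sigma\Phi(F,P_x,\sigma).
\]
Then $\rad(x,F_y)=\h\R_{U_x}(G_{U_y})$. Finally, let $\overline\R=\E\h\R_S(G_S)$.

\subsection{Proof of bound \eqref{eq:A}}

\begin{proof}
First fix a compact set $F\subseteq[0,1]^{2m}$ and a sign $\omega\in\{\pm1\}$. For any $x$, the vector $(\sigma_ix_i)_i$ is uniform, so
\[
\E_\mu\gap(\cdot,F)=\frac1m\E_\sigma\max_{v\in F}\sum_i\sigma_i(v_{i,-x_i}-v_{i,x_i})\le\rad(-x,F)+\rad(x,F).
\]
Averaging over $x$ shows that $x\mapsto\gap(x,F)-2\rad(\omega x,F)$ has nonpositive mean under $\mu$. Flipping a coordinate changes this function by at most $4/m$. By \eqref{eq:mcd}, any random sign vector $X$ satisfies
\[
\E[\gap(X,F)-2\rad(\omega X,F)]\le\sqrt{8\KL(X)/m}.
\]
Fix $U$ and take $F=F_Y$, with $Y$ uniform and independent of $X$. Apply \eqref{eq:dec1} to $X$, and \eqref{eq:dec2} to $\omega X$, which has the same relative entropy. We obtain
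\begin{equation}\label{eq:cube}
\E[\gap(X,F_X)-2\rad(\omega X,F_{\omega X})]\le\sqrt{8\KL(X)/m}+C\big(\Lambda+\beta(\KL(X)+1)\big).
\end{equation}

Now let $B\subseteq\cZ^m$ have probability at least $\delta$. Draw $(U,X)$ from $\cD^{2m}\otimes\mu$ conditioned on $U_X\in B$, and put $S=U_X$ and $T=U_{-X}$. Then $S$ has law $\cD^m(\cdot\,|B)$, while $T$ has law $\cD^m$ and is independent of $S$. By Jensen's inequality, the mean of $\Psi(S)$ is at most that of $\gap(X,F_X)$. By the chain rule, $\KL(\mathrm{law}(X|U)\|\mu)$ has mean at most $\log(1/\delta)$.

Apply \eqref{eq:cube} conditionally on $U$ and average, using the concavity of its right side in $\KL(X)$. Write $b_\delta=\sqrt{8\log(1/\delta)/m}+C(\Lambda+\beta\log(e/\delta))$. The choices $\omega=1$ and $\omega=-1$ give, for $S\sim\cD^m$,
\begin{equation}\label{eq:cond}
\E\big[\Psi(S)-2\h\R_S(G_S)\,\big|\,S\in B\big]\le b_\delta,\qquad
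\E\big[\Psi(S)\,\big|\,S\in B\big]\le2\overline\R+b_\delta .
\end{equation}
If the event $\{\Psi(S)-2\h\R_S(G_S)>b_\delta\}$ had probability at least $\delta$, taking it as $B$ would contradict the first inequality. This proves \eqref{eq:A}.
\end{proof}

\subsection{Proof of bound \eqref{eq:B} and of the comparison of complexities}

\begin{proof}
In the same way, the second inequality of \eqref{eq:cond} gives $\Psi(S)\le2\overline\R+b_\delta$ with probability at least $1-\delta$. Lemma~\ref{lem:basic}(b) gives $2\overline\R\le\bar\chi+\beta$. It remains to prove $|\R^\diamond_m(\cG)-\overline\R|\le C(\Lambda+\beta)$.

Let $U,X,Y$ be independent, with $X$ and $Y$ uniform, and let $\mathbf 1=(1,\dots,1)$. By definition, $\R^\diamond_m(\cG)=\E\Phi(F_X,P_{-\mathbf 1},X)$. By \eqref{eq:dec1} with $p=0$, this is within $C(\Lambda+\beta)$ of
\[
\E\Phi(F_Y,P_{-\mathbf 1},X)=\E\rad(-\mathbf 1,F_Y)=\E\rad(X,F_Y).
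\]
The last equality holds because $(U_{-\mathbf 1},U_Y)$ and $(U_X,U_Y)$ have the same law. By \eqref{eq:dec2}, $\E\rad(X,F_Y)$ is within $C(\Lambda+\beta)$ of $\E\rad(X,F_X)=\overline\R$.
\end{proof}

\subsection{Proof of bound \eqref{eq:C}}

\begin{proof}
Let $g_S^+(z)=\sup_{g\in G_S}g(z)$. The singletons $\{g_S^+\}$ form a $\beta$-stable family with profile $0$ and Rademacher complexity $0$. Every $h\in H_S$ satisfies $R(h)\le\E_{z\sim\cD}g_S^+(z)$ and $\h R_S(h)\ge\E_{z\sim S}g_S^+(z)-\Delta(S)$. Apply \eqref{eq:A} to this family of singletons.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

At each dyadic scale, we select a feature that is correlated with the sample by chance. The selection is the exponential mechanism of \cite{MT} with its randomness frozen. To make the family stable, we also include nearly selected features, with their finer scales faded out. Hypotheses are identified with their loss functions.

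\begin{proof}
\emph{Scales.} Let $K=\lfloor\log_2(1/\beta)\rfloor$, $\e_k=2^{-k}$ and $\ell=\log(2/\beta)$. Let $\mathcal K$ be the set of $k\in\{1,\dots,K\}$ with $\cE(\e_k)\ge16\ell$. For $k\in\mathcal K$, put
\[
d_k=\tfrac1{16}\min\{\cE(\e_k),\e_k/\beta\},\qquad\theta_k=\frac{\beta d_k}{2\e_k}\in(0,1/32].
\]
Monotonicity of the integrand gives $\Lambda\le2\beta+\sum_{k=1}^K\min\{\e_k,\beta\cE(\e_k)\}$. The term $2\beta$ and the indices outside $\mathcal K$ contribute at most $2\beta+16K\beta\ell\le33\beta\ell^2\le\Lambda/2$. Hence $\mathcal K$ is a nonempty interval $\{k_0,\dots,K\}$, and
\begin{equation}\label{eq:sumd}
\sum_{k\in\mathcal K}\beta d_k\ge\Lambda/32 .
\end{equation}
Below, $k$ and $l$ range over $\mathcal K$.

\emph{Construction.} Put $N_l=\lfloor e^{\cE(\e_l)/2}\rfloor$, and let $n>N_K$ be an integer to be chosen. A data point $z$ is an array of independent uniform signs $z(k,j)$, with $k\in\mathcal K$ and $1\le j\le n$. Given positive numbers $\eta_{k,j}$, also to be chosen, define
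\[
s_{k,j}(S)=\theta_k\sum_{i=1}^mz_i(k,j)-\log\eta_{k,j},\qquad
r_{k,j}(S)=\frac{\e_k}{d_k}\Big(\max_{j'}s_{k,j'}(S)-s_{k,j}(S)\Big).
\]
The \emph{cost} of an $l$-prefix $(j_k)_{k\le l}$ is $\max_{k\le l}r_{k,j_k}(S)$. Let $c_l(S)$ be the $(N_l+1)$th smallest cost of an $l$-prefix, counted with multiplicity, and put
\[
\pi(S)=\max_l\,(2\e_l-c_l(S))_+ .
\]
For a full tuple $\mathbf j=(j_k)_{k\in\mathcal K}$, let $r_S(\mathbf j)$ be $\max\{\pi(S),\max_kr_{k,j_k}(S)\}$ rounded up to a multiple of $\beta$. Let $G_S$ consist of the functions
\[
g_{S,\mathbf j}(z)=\frac12-\sum_kw_k\big(r_S(\mathbf j)\big)\,z(k,j_k),\qquad
w_k(r)=\tfrac12\min\{(\e_k-r)_+,\e_k/2\}.
\]
Since $0\le w_k\le\e_k/4$, these functions take values in $[1/4,3/4]$. Each has mean $1/2$.

\emph{Stability.} Replacing a sample point changes $r_{k,j}$ by at most $4\theta_k\e_k/d_k=2\beta$. The same bound then holds for $c_l$, for $\pi$ and, since $2\beta$ is a multiple of $\beta$, for $r_S(\mathbf j)$. Each $w_k$ varies only on $[\e_k/2,\e_k]$, so $\sum_k|w_k(r)-w_k(r')|\le|r-r'|/2$. The family is therefore $\beta$-stable.

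\emph{Entropy.} Fix $S$ and $l$, and truncate the sum defining $g_{S,\mathbf j}$ to $k\le l$. This changes the function by at most $\e_l/4$. If the truncation is not the constant $1/2$, then $r=r_S(\mathbf j)$ is less than $\e_{k_0}$, and so takes one of at most $1/\beta$ values.

Given such an $r$, let $l'\le l$ be the largest index with $r<\e_{l'}$. The truncation is determined by $r$ and the $l'$-prefix of $\mathbf j$. Since $\pi(S)\le r<\e_{l'}$, we have $c_{l'}(S)>\e_{l'}$. The prefix has cost at most $r<c_{l'}(S)$, which leaves at most $N_{l'}\le N_l$ possibilities. The number of truncations is thus at most
\[
1+N_l/\beta\le e^{\ell+\cE(\e_l)/2}\le e^{\cE(\e_l)}.
\]
This gives the required cover for $t\in[\e_l/2,\e_l]$. For $l=K$ nothing is truncated, so $|G_S|\le e^{\cE(\e_K)}\le e^{\cE(\beta)}$, and all $t\le\e_K$ are covered as well. For $t\ge\e_{k_0}$, one ball centered at $1/2$ suffices. So $\cE$ is a profile, for any choice of $\eta$.

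\emph{The penalty $\pi$ usually vanishes.} Draw the $\eta_{k,j}$ as independent standard exponential variables. Fix $S$ and $k$. The variables $e^{-s_{k,j}}$ are then independent exponentials with rates $a_j=\exp(\theta_k\sum_iz_i(k,j))$. For $u\ge0$,
\[
\P\Big(\max_{j'}s_{k,j'}-s_{k,j}\le u\Big)=\frac{e^ua_j}{e^ua_j+\sum_{j'\ne j}a_{j'}}\le\frac{e^ua_j}{\sum_{j'}a_{j'}} .
\]
Hence the expected number of $j$ with $r_{k,j}\le t$ is at most $e^{td_k/\e_k}$. Different scales are independent, so the expected number of $l$-prefixes of cost at most $2\e_l$ is at most
\[
\exp\Big(2\sum_{k\le l}2^{k-l}d_k\Big)\le e^{\cE(\e_l)/4}.
\]
By Markov's inequality, $\P(c_l\le2\e_l)\le e^{-\cE(\e_l)/4}\le(\beta/2)^4$. A union bound over $l$ gives $\P(\pi(S)>0)\le1/16$.

\emph{Proof of (a).} Let $j_k^*$ maximize $s_{k,j}$. When $\pi(S)=0$, we have $r_S(\mathbf j^*)=0$, and so
\[
\Psi(S)\ge\Xi:=\sum_k\frac{\e_k}{4m}\sum_{i=1}^mz_i(k,j_k^*).
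\]
Given $S$, the index $j_k^*$ equals $j$ with probability proportional to $a_j$. Let $n\to\infty$. By the law of large numbers and bounded convergence, the law of $(z_i(k,j_k^*))_{i\le m}$ tends to that of $m$ independent signs with mean $\tanh\theta_k\ge\theta_k/2$. These vectors are independent across $k$. Under the limiting law, $\Xi$ has variance at most $1/(48m)$. By \eqref{eq:sumd}, its mean is at least
\[
\sum_k\frac{\e_k\theta_k}8=\sum_k\frac{\beta d_k}{16}\ge\frac\Lambda{512}.
\]
Chebyshev's inequality shows that, for $n$ large enough, $\P(\Xi<\Lambda/512-1/\sqrt m)\le1/16$. Thus, with probability at least $3/4$ over $(S,\eta)$,
\begin{equation}\label{eq:good}
\pi(S)=0\quad\text{and}\quad\Xi\ge\Lambda/512-1/\sqrt m .
\end{equation}
Fix $\eta$ so that \eqref{eq:good} has probability at least $3/4$ over $S$. This proves (a).

\emph{Proof of (b).} Add one more independent uniform sign $z(0)$ to each data point, and let $\Sigma=\sum_iz_i(0)$. Let $t$ be the number that a standard Gaussian variable exceeds with probability $2\delta$. In the construction, replace $\pi(S)$ by
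\[
\max\{\pi(S),\ \beta(t\sqrt m-\Sigma)\}.
\]
The new penalty changes by at most $2\beta$ when a point is replaced, and it is at least the old one. So the proofs of stability and of the entropy bound still apply.

If \eqref{eq:good} holds and $\Sigma\ge t\sqrt m$, then \eqref{eq:lower} holds. These two events are independent. By the central limit theorem, their intersection has probability at least $\delta$ for large $m$.

Finally, $G_S=\{1/2\}$ unless $\Sigma>t\sqrt m-1/\beta$, an event of probability at most $3\delta$ for large $m$. All functions in the family are within $1/4$ of $1/2$, and the samples $S_{T,\sigma}$ and $S^{z\leftrightarrow z'}$ both have law $\cD^m$. Hence $\R^\diamond_m(\cG)\le3\delta/4$ and $\bar\chi\le3\delta/2$.
\end{proof}

\end{document}
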